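# How Far Can Refitting Go? An Exact Regularity Threshold for Outlier-Resistant Regression

Claude

*Autonomous unpublished manuscript*

**Abstract.** Resistant estimators are usually computed by refitting a regression with adjusted responses, weights or losses. She, Wang and Shen showed that one such scheme converges geometrically in the linear mean-shift model with $o$ outliers, provided that the hat matrix has a restricted isometry margin $\varepsilon>1/\sqrt\vartheta$ at sparsity $(1+\vartheta)o$. We determine how far this condition can be relaxed by algorithms that access the design only through convex fits. For every $\vartheta\ge1$ there is a critical margin $\varepsilon_*(\vartheta)$, given by a variational formula and lying between $1/(8\vartheta+10)$ and $1/(5\vartheta+2)$. Above it, geometric convergence to their error rate is possible with $O(\log^3n)$ least squares fits per round. Below it, there are problems with outliers of size $O(M)$, and with $o$ and the dimension $p$ proportional to $n$, on which every algorithm making at most $cp/\log M$ fits fails. This holds even if each fit exactly minimizes an adaptively chosen convex loss, and it needs no complexity assumption.

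## 1 Introduction

Consider the mean-shift model
$$y=X\beta^*+\gamma^*+\epsilon,\qquad \|\gamma^*\|_0\le o,\tag{1}$$
where $X\in\mathbb R^{n\times p}$ has rank $p<n$ and the nonzero entries of $\gamma^*$ may be arbitrarily large. Let $H$ be the hat matrix. She, Wang and Shen (2021, Theorem 2) analyze iterative quantile thresholding under the condition
$$\|H\Delta\|^2\le(1-\varepsilon)\|\Delta\|^2\quad\text{whenever }\|\Delta\|_0\le m:=\lceil(1+\vartheta)o\rceil.\tag{2}$$
Without ridge shrinkage, they obtain geometric convergence to a squared error of order $\sigma^2\{p+o\log(en/o)\}$ when $\varepsilon>1/\sqrt\vartheta$. A remark in their proof gains a factor of two. The global trimmed estimator, by contrast, attains this rate for every fixed $\varepsilon>0$. They ask how to weaken the regularity requirement without giving up computational efficiency, and propose progressive quantiles for the purpose. We ask where all such efforts must stop.

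On the algorithmic side, the square root is known to be avoidable. Axiotis and Sviridenko (2022) remove it for a regularized form of hard thresholding. The best constant we know of comes from $\ell_1$ minimization. Applied to $\sqrt{2/(1+\varepsilon)}\,(I-H)$, the theorem of Cai and Zhang (2014) gives recovery when
$$\varepsilon>(\sqrt{1+\vartheta}-\sqrt\vartheta)^2.\tag{3}$$
Their constant is sharp for that method; see also Davies and Gribonval (2009). The right side of (3) exceeds $1/(4\vartheta+2)$.

Less is known about limits that apply across methods. Lin, Mirrokni and Woodruff (2026) rule out a sublinear power of the condition number in sparse least squares, assuming a small-set expansion hypothesis. Adil et al. (2026) give statistical query and low-degree lower bounds for robust regression with ill-conditioned Gaussian covariates. These results concern other models and locate barriers only in order of magnitude. Unconditional bounds for adaptive matrix–vector queries are available for eigenvectors and linear systems (Simchowitz et al., 2018; Dereziński et al., 2026). They do not cover a weighted fit or a fit with a robust loss.

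This paper makes three contributions.

a) We define a critical margin $\varepsilon_*(\vartheta)$ and show that it lies below the bound in (3) by at least a constant factor.

b) For every $\varepsilon>\varepsilon_*(\vartheta)$, we give a geometrically convergent algorithm that uses only ordinary least squares fits.

c) For every $\varepsilon<\varepsilon_*(\vartheta)$, we construct problems on which order $p/\log M$ fits are necessary, whatever convex losses are used. This is the main result. It limits cooling, reweighting and subset resampling at once.

Section 2 defines the class of algorithms and the critical margin. Sections 3 and 4 state the two sides of the threshold. All proofs are in the appendix.

**Notation.** $V$ is the column space of $X$, $H^\perp=I-H$, and $P_S$ is the orthogonal projection onto $S$. We write $\|\cdot\|$ for the Euclidean or spectral norm, $\|v\|_{(k)}$ for the norm of the $k$ largest entries of $v$ in magnitude, and $a\wedge b=\min(a,b)$. $Z$ is standard normal with density $\varphi$. Constants $c,C$ may change between occurrences and may depend on $\vartheta$ and $\varepsilon$. For $k>0$,
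$$\tau_k(v)=\max_{\lambda\ge0}\Big\{\sum_i v_i^2\wedge\lambda-k\lambda\Big\}$$
is the sum of squares left after deleting the $k$ largest, fractionally if necessary. For a random variable, the sum is replaced by an expectation. The function $\sqrt{\tau_k}$ is 1-Lipschitz. A maximizing $\lambda$ is at most $\|v\|^2/k$, so
$$\tau_{(1+\delta)k}(v)\ge\tau_k(v)-\delta\|v\|^2.\tag{4}$$
Since $\|HP\|=\|PH\|$ for coordinate projections $P$, condition (2) is equivalent to $\tau_m(v)\ge\varepsilon\|v\|^2$ for all $v\in V$.

## 2 Convex Fits and a Critical Margin

**Definition 1.** A *convex fit* takes a convex loss $l:\mathbb R^n\to\mathbb R$ that attains its minimum on $V$, and returns the minimizer in $V$ of least norm. An *algorithm* sees $y$ and submits losses one at a time. Each loss may be any measurable function of $y$, the earlier fits and a random seed. The last fit is the output $X\hat\beta$. The algorithm has no other access to $X$.

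Fits are exact, and computation between them is unlimited. Any other output could be projected onto $V$ by one more fit without increasing its error.

The loss $\|y-\gamma-\eta\|^2$ in the variable $\eta$ gives the additive update of She and Owen (2011), and the block-coordinate form of progressive quantile thresholding with any cooling schedule. Weighted squared losses give iteratively reweighted least squares, as well as the elemental starts and C-steps of Rousseeuw and Van Driessen (2006). A Huber or least absolute deviations regression counts as one fit.

**Definition 2.** A *profile* is a finitely supported pair $(J,\Gamma)$, consisting of a type and a real shift. Put
$$\mu=\mathbb E[\Gamma\mid J],\qquad s^2=\operatorname{Var}(\Gamma\mid J),\qquad\alpha=\mathbb P(\Gamma\ne0),$$
and let $W_\theta=(\Gamma-\mu)\cos\theta+sZ\sin\theta$, with $Z$ independent of $(J,\Gamma)$. The *critical margin* is
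$$\varepsilon_*(\vartheta)=\sup\ \min_{0\le\theta\le\pi/2}\frac{\tau_{(1+\vartheta)\alpha}(W_\theta)}{\mathbb Es^2},\tag{5}$$
where the supremum is over profiles with $\mathbb Es^2>0$.

Informally, the type records what an algorithm knows about a case, and $\Gamma-\mu$ is its remaining error. This error can stay hidden in $V$ only among many other directions with the same variance pattern. A random combination of those directions looks like $sZ$. Since $V$ is a subspace, (2) must then hold for every mixture $W_\theta$.

**Theorem 1.** *For every $\vartheta\ge1$,*
$$\frac1{8\vartheta+10}\le\varepsilon_*(\vartheta)\le\frac1{5\vartheta+2}.$$

The idea that one Gaussian quantity can govern both an algorithm and a matching barrier is familiar from Raghavendra (2008), although the setting and proofs here differ.

## 3 Geometric Convergence above the Threshold

**Theorem 2.** *Fix $\vartheta\ge1$ and $\varepsilon_*(\vartheta)<\varepsilon<1$. Assume (1) and (2), with $o\ge1$, $\vartheta$ and $\varepsilon$ known. Let $\epsilon$ be a mean-zero sub-Gaussian vector with scale $\sigma$. For every $t\ge1$ there is a randomized algorithm making at most $Ct\log^3n$ ordinary least squares fits such that, with probability at least $1-(t+1)n^{-2}$,*
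$$\|X(\hat\beta-\beta^*)\|^2+\|\hat\gamma-\gamma^*\|^2\le C\Big\{4^{-t}\|\gamma^*\|^2+\sigma^2p+\sigma^2o\log\frac{en}o\Big\}.$$
*Its outlier estimate satisfies $\|\hat\gamma\|_0\le o$, and it does not need to know $\sigma$.*

The algorithm repeatedly refines a partition of the cases into types. A spectral search finds either a direction correlated with the current error or a useful way to split the types. If it found neither, (5) would give a vector in $V$ that violates (2). The ingredients are the energy increment argument of Frieze and Kannan (1999), subspace enumeration (Arora, Barak and Steurer, 2015) and matrix multiplicative weights (Arora and Kale, 2016).

The constant $C$ is very large. The theorem serves to locate the threshold, and the algorithm is not proposed for practical use.

## 4 A Universal Lower Bound below the Threshold

**Theorem 3.** *Fix $\vartheta\ge1$ and $0<\varepsilon<\varepsilon_*(\vartheta)$. There are $c,C>0$ such that, for all large $n$, some $p,o\in[cn,n)$ have the following property. For every $M\ge2$ there is a distribution on triples $(X,\beta^*,\gamma^*)$ satisfying (2), $\|\gamma^*\|_0\le o$ and $\|\gamma^*\|_\infty\le CM$. Under this distribution and independent noise $\epsilon\sim N(0,I)$, every algorithm making at most $cp/\log M$ convex fits satisfies*
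$$\mathbb P\big(\|X(\hat\beta-\beta^*)\|^2<cM^2n\big)\le e^{-cn}.$$

Thus the error grows with the size of the outliers, while the global trimmed estimator has squared error $O(n)$ on the same problems. For $M=n$, the worst-case number of fits jumps at $\varepsilon_*$ from $O(\log^4n)$ to $\Omega(n/\log n)$. For fixed large $M$, the order $p$ is optimal, because $p$ least squares fits to random responses reveal $V$.

**Remark 4.1.** Restarts help little. By a union bound, if $e^{cn/2}$ such algorithms are run separately on the same data, all of them fail with probability at least $1-e^{-cn/2}$.

**Remark 4.2.** Theorem 3 bounds the number of fits, not the running time. It does not cover methods that inspect the rows of $X$ directly. Convexity cannot be dropped, since the trimmed loss would solve the problem in one fit.

The hard design plants a vector in a random subspace; see Mao and Wein (2021) for that model and its history. The proof shows that a moderate correlation with the planted vector is exponentially unlikely, in the spirit of free-energy barriers (Bandeira et al., 2022). Two further facts handle arbitrary convex losses. Each fit tilts the posterior only by a quadratic form in Plücker coordinates. Each fit is also the end of a short chain of nearby convex fits, so it cannot jump over the barrier.

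## 5 Summary

For the linear mean-shift model with $n>p$, the requirement $\varepsilon>1/\sqrt\vartheta$ can be lowered to $\varepsilon>\varepsilon_*(\vartheta)$, and no further by algorithms that make few convex fits. At the level of this threshold, the additive scheme loses nothing: least squares with adjusted responses reaches it, and arbitrary weights and convex losses do not pass it. We have not found a closed form for (5). Whether the same constant governs all polynomial-time algorithms is not settled here.

## Appendix A: Proofs

### A.1 Proof of Theorem 1

If a variable with mean $\mu$ and variance $s^2$ is nonzero with probability $\pi$, the Cauchy–Schwarz inequality gives
$$(1-\pi)\mu^2\le\pi s^2.\tag{A.1}$$

**Upper bound.** Take $\sin^2\theta=b:=1/(5\vartheta+2)$. By scaling and averaging over types, it suffices to show within one type that
$$\mathbb E[W_\theta^2\wedge1]\le(1+\vartheta)\pi+bs^2.$$
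We may assume $s>0$ and $\pi<1$. Put $t^2=bs^2$ and $r^2=(5\vartheta+1)\mu^2/s^2$. The event $\Gamma\ne0$ contributes at most $\pi$. After dividing by $1-\pi$ and using (A.1), it is enough to prove
$$\psi:=\mathbb E[t^2(r+Z)^2\wedge1]\le t^2+\frac{\vartheta+t^2}{5\vartheta+1}\,r^2.$$
For $t^2\le1/5$ this follows from $\psi\le t^2(1+r^2)$, and for $t^2\ge1$ it is trivial.

Otherwise let $x=t^{-2}\in(1,5)$. We show $\psi\le t^2+r^2/5$, for which we may assume $r^2\le5(1-t^2)$. Let $F_k$ be the $\chi^2_k$ distribution function. The derivative of $\psi$ in $r^2$ is $\mathbb P(\chi_3^2(r^2)\le x)/x\le F_3(x)/x$, where $\chi^2_3(r^2)$ is noncentral. Hence
$$\psi\le1-F_1(x)+(1+r^2)F_3(x)/x.$$
This bound is affine in $r^2$ and is at most $t^2$ at $r=0$. At the other endpoint we need $(6x-5)F_3\le x^2F_1$. The series for the normal distribution function gives
$$\frac{F_3}{F_1-F_3}=\frac x3+\frac{x^2}{3\cdot5}+\frac{x^3}{3\cdot5\cdot7}+\cdots\le\frac{x(35+2x)}{15(7-x)}.$$
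The required inequality now follows from
$$15x(7-x)-(x-1)(5-x)(35+2x)=(x-3)^2(2x+20)+7x-5>0.$$

**Lower bound.** Use one type, with $\Gamma$ Bernoulli of mean $\alpha=1/(4\vartheta+5)\le1/9$. Given $\Gamma=0$, the variable $|W_\theta|$ has the law of $|x+zZ|$, where $x=\alpha\cos\theta$ and $z=s\sin\theta$. Trimming deletes at most a quarter of this event.

For $z>0$, the cheapest set to retain is $\{-a_1\le Z\le a_2\}$, of probability $3/4$, with $a_1\ge a_2$. Its contribution is $\tfrac34x^2-2exz+dz^2$, where
$$e=\varphi(a_2)-\varphi(a_1),\qquad d=\tfrac34-a_1\varphi(a_1)-a_2\varphi(a_2).$$
Here $a_2$ and $a_1$ are at least the $3/4$ and $7/8$ normal quantiles, so $\varphi(a_2)\le0.318$ and $\varphi(a_1)\le0.206$. Therefore $4e^2\le0.405-1.7\varphi(a_1)$. Also $a\varphi(a)\le0.242$ and $(a-1.7)\varphi(a)\le0.03$ for all $a$. Thus $d-4e^2\ge0.073>1/16$.

The contribution is consequently at least $x^2/2+z^2/16\ge\alpha^2/2$, which also holds when $z=0$. The ratio in (5) is at least $(1-\alpha)\alpha^2/(2s^2)=\alpha/2$. ∎

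### A.2 Proof of Theorem 2

Set $\delta=(\varepsilon-\varepsilon_*)/8$ and $\rho=\varepsilon\sqrt\delta/32$. A product with $H$ costs one least squares fit.

**Lemma 1.** *There are a constant $\delta'\in(0,1/4]$ and a procedure using $O(\log^3n)$ products with $H$ that has the following property. Suppose its input is $r=H^\perp x+e$, where*
$$\|x\|^2\le o,\qquad\|x\|_0\le(1+\delta)o,\qquad\|e\|_{(2o)}\le\delta'\sqrt o.$$
*Then, with probability at least $1-n^{-2}$, one of the $O(1)$ vectors it returns is within $\rho\sqrt o$ of $x$.*

Let $R(\gamma)=\|H^\perp(y-\gamma)\|_{(2o)}$ and $\omega=\|H^\perp\epsilon\|_{(2o)}$. For $o$-sparse $\gamma$, condition (2) gives
$$\varepsilon\|\gamma-\gamma^*\|-\omega\le R(\gamma)\le\|\gamma-\gamma^*\|+\omega.\tag{A.2}$$

Start from $\gamma=0$. In each round put $R=R(\gamma)$, stop if $R=0$, and otherwise put $d=2R/\varepsilon$. Let $\gamma'$ retain the entries of $\gamma$ exceeding $d/\sqrt{\delta o}$ in magnitude. Apply Lemma 1 to $H^\perp(y-\gamma')$ scaled by $\sqrt{\delta o}/(2d)$. For each output, undo the scaling, add $\gamma'$ and keep the $o$ largest entries. Among these candidates and $\gamma$, select one minimizing $R(\cdot)$.

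Suppose $\omega\le\delta'R$. Then $\|\gamma-\gamma^*\|\le d$, so $\gamma^*-\gamma'$ has at most $(1+\delta)o$ nonzero entries and norm at most $2d/\sqrt\delta$. Lemma 1 gives a vector within $R/8$ of $\gamma^*$. Thresholding at most doubles this distance, so the new score is at most $R/4+\omega\le R/2$.

The score never increases, so after $t$ rounds it is at most $\max\{2^{-t}R(0),\omega/\delta'\}$. Let $\hat\gamma$ be the final vector and $X\hat\beta=H(y-\hat\gamma)$. By (A.2), both errors are at most $C(2^{-t}\|\gamma^*\|+\omega+\|H\epsilon\|)$. The usual net argument gives $\omega^2+\|H\epsilon\|^2\le C\sigma^2\{p+o\log(en/o)\}$ with probability at least $1-n^{-2}$. This proves the theorem.

To prove Lemma 1, we associate the following quantities with a vector $x$ and a partition of the cases:

- $\mu$ is the vector of cell means, $v=x-\mu$ and $A=\|v\|^2$;
- $s_i^2$ is the variance in the cell containing $i$, so $\sum_is_i^2=A$;
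- $B=\{i:\kappa\le s_i^2\le1/\kappa\}$, for a constant $\kappa$ fixed in Lemma 2.

Call a positive semidefinite matrix $\Sigma$ *spread* if its range lies in $V$, $\operatorname{tr}\Sigma=1$ and $\|\Sigma\|\le\kappa$.

**Lemma 2.** *The following holds for a sufficiently small constant $\kappa\le\delta$. If $\|x\|_0\le(1+2\delta)o$, $\rho^2o/4\le A\le o$ and $\|H^\perp v\|^2\le\kappa o$, then every spread $\Sigma$ satisfies $\sum_{i\in B}(s_i^2/A-\Sigma_{ii})_+>\kappa$.*

*Proof.* Write $\psi(a,s)=\mathbb E[(a+sZ)^2\wedge\lambda]$, $\zeta=A-\sum_Bs_i^2$ and $k_B=\|x_B\|_0$. We first find $\theta$ such that, for all $\lambda>0$,
$$\sum_B\psi(v_i\cos\theta,s_i\sin\theta)+\zeta\sin^2\theta\le\varepsilon_*A+(1+\vartheta)k_B\lambda.\tag{A.3}$$
Take $L$ copies of $x_B$ and add a cell of $L^2$ entries, one equal to $\sqrt{L\zeta}$ and the rest zero. A uniformly chosen entry, with its cell as type, is a profile. Apply (5), pass from averages to sums, and divide by $L$. Let $L\to\infty$ along a subsequence on which the angles converge. The new cell contributes $\zeta$ to the variance and $\zeta\sin^2\theta$ to the truncated sum. This gives (A.3).

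Suppose a spread $\Sigma$ violates the conclusion. Let $g\sim N(0,A\Sigma)$ and $w=v\cos\theta+g\sin\theta$. Raising the variances $A\Sigma_{ii}$ to at least $s_i^2$ on $B$ adds at most $\kappa A$ in total. By Minkowski's inequality, this changes $\sum_i\mathbb E[w_i^2\wedge\lambda]$ by $O(\sqrt\kappa)o$. Jensen's inequality gives $\psi(a,s')\le\psi(a,s)+s'^2-s^2$ for $s'\ge s$. Hence
$$\sum_i\mathbb E[w_i^2\wedge\lambda]\le\sum_B\psi(v_i\cos\theta,s_i\sin\theta)+\zeta\sin^2\theta+\sum_{i\notin B}v_i^2\wedge\lambda+O(\sqrt\kappa)o.$$
Cells with $s_i^2>1/\kappa$ contain at most $\kappa o$ cases. In cells with $s_i^2<\kappa$, (A.1) shows that the cases with $x_i=0$ contribute at most $\kappa\|x\|_0$ to $\|v\|^2$. With $k=(1+\vartheta)(1+3\delta)o$, we obtain
$$\sum_i\mathbb E[w_i^2\wedge\lambda]-k\lambda\le\varepsilon_*A+O(\sqrt\kappa)o.$$

Both $\|w\|$ and $(\sum_iw_i^2\wedge\lambda)^{1/2}$ are 1-Lipschitz in $g$, so their variances are at most $\kappa o$ by the Gaussian Poincaré inequality. Apply Chebyshev's inequality on a grid of mesh $\kappa^{1/4}$ in $\lambda\in[0,1]$. This range suffices because $k\ge2o$. Some realization then satisfies
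$$\|w\|^2=A+O(\kappa^{1/4})o,\qquad\tau_k(w)\le\varepsilon_*A+O(\kappa^{1/4})o.$$
The same estimates hold for $Hw$, since $\|w-Hw\|^2\le\kappa o$. But (2) and (4) give $\tau_k(Hw)\ge(\varepsilon-3\delta)\|Hw\|^2$. Thus $5\delta A\le O(\kappa^{1/4})o$, with a constant independent of $\kappa$. This is false for small $\kappa$. ∎

**Lemma 3.** *Given $B$ and $a\in\mathbb R_+^B$, one can use $O(\log^3n)$ products with $H$ to compute an orthonormal basis of a subspace $E\subset V$ of dimension $O(1)$, and $O(1)$ vectors $u\in[0,1]^B$. With failure probability at most $n^{-K}$, for any fixed $K$, either $E=V$ or some spread $\Sigma$ satisfies*
$$\sum_B(a_i-\Sigma_{ii})_+\le\max_u\sum_Bu_i(a_i-f_i^2)+\frac\kappa8\quad\text{for all }f\in V\cap E^\perp,\ \|f\|\le1.\tag{A.4}$$

*Proof.* Start with $E=\{0\}$. One run uses $P=H-P_E$, $\chi=\kappa/24$ and $L=\lceil\chi^{-2}\log n\rceil$. For $l=1,\dots,L$, define
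$$M_l=\chi\sum_{j<l}P\operatorname{diag}(u_j)P,\qquad\Sigma_l=Pe^{M_l}/\operatorname{tr}(Pe^{M_l}).$$
Form $O(\log n)$ vectors $Pe^{M_l/2}g$ with independent Gaussian $g$, replacing the exponential by its Taylor polynomial of degree $O(\log n)$. Let $\hat\Sigma_l$ be the sum of their outer products, normalized to trace one. Since $0\preceq M_l\preceq O(\log n)I$, the Taylor approximation has small relative error. Chi-square concentration then puts the diagonals of $\hat\Sigma_l$ and $\Sigma_l$ within $\chi$ in $\ell_1$. Let $u_l$ be the indicator of $\{i\in B:a_i>(\hat\Sigma_l)_{ii}\}$.

Let $u$ and $\hat\Sigma$ be the averages over $l$. The Golden–Thompson inequality and $e^{\chi t}\le1+(\chi+\chi^2)t$ on $[0,1]$ give the multiplicative weights bound
$$\frac1L\sum_l\langle u_l,\operatorname{diag}\Sigma_l\rangle\ge\|P\operatorname{diag}(u)P\|-2\chi.$$
By convexity,
$$\sum_B(a_i-\hat\Sigma_{ii})_+\le\langle u,a\rangle-\|P\operatorname{diag}(u)P\|+3\chi.$$

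Make $D=\lceil2/\kappa\rceil$ runs, stopping if $E=V$. After each run, add to $E$ the eigenvectors of $\hat\Sigma$ with eigenvalue above $1/D$. There are at most $D$ of them, and those from different runs are orthogonal. The average $\Sigma$ of the $D$ outputs therefore has norm at most $2/D$, and it satisfies (A.4). ∎

**Proof of Lemma 1.** A state consists of a partition and a vector $b$, initially the trivial partition and $0$. Define $\mu,v,s,A,B$ from $x-b$. Along one branch of a search tree, we maintain
$$A\le o,\qquad\|b\|_0\le\delta o,\qquad\|b\|\le C\sqrt o.$$
Within each cell, $v$ sums to zero and is constant off the support of $x-b$. Hence $\|v\|_1\le2\sqrt{\|x-b\|_0}\,\|v\|\le3o$.

At each state, enumerate guesses for $B$, a guess $\hat\mu$ within $\delta'\sqrt o$ of $\mu$, and a guess $a$ within $\kappa/8$ of $(s_i^2/A)_{i\in B}$ in $\ell_1$. All are constant on cells, so the number of guesses is bounded in terms of the number of cells. Output every $b+\hat\mu$. If $A<\rho^2o/4$ and $\delta'\le\rho/2$, we are done.

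Otherwise apply Lemma 3. For the correct guess, one of the following holds:

1. $\|H^\perp v\|>\kappa\|v\|/32$.
2. $\|P_Ev\|>\kappa\|v\|/32$.
3. Some output $u$ satisfies $\sum_Bu_i(s_i^2-v_i^2)\ge\kappa A/2$.

Indeed, if the first two fail, the projection $f$ of $v/\|v\|$ onto $V\cap E^\perp$ satisfies $\sum_i|f_i^2-v_i^2/A|\le\kappa/8$. Lemma 2 and (A.4) then give the third.

*Cases 1 and 2.* Take $h=r-H^\perp(b+\hat\mu)$ in case 1. In case 2, take $h$ to be $\pm\sqrt o$ times a suitable basis vector of $E$. The noise $e$ is the sum of a vector of norm at most $\delta'\sqrt o$ and a vector with entries at most $\delta'$ in magnitude. So, for small $\delta'$, we can write $h=h'+h''$ with
$$\|h'\|\le2\sqrt o,\qquad\|h''\|_\infty\le\delta',\qquad\langle h',v\rangle\ge2c_0o,$$
where $c_0>0$ does not depend on $\delta'$.

Soft-threshold $h$ at $\delta'$ and round toward zero to multiples of $\delta'$, obtaining $\bar h$. Then $|\bar h_i|\le|h_i'|$ and $|\bar h_i-h_i'|\le3\delta'$. For $\delta'\le c_0/9$ we have $\langle\bar h,v\rangle\ge c_0o$, and hence
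$$\|v-c_0\bar h/4\|^2\le A-c_0^2o/4.$$
On the coordinates where $|\bar h_i|>4/(c_0\sqrt\delta)$, add $c_0\bar h_i/4$ to $b$. Refine the partition by the boundedly many values of the rest of $\bar h$. Since cell means minimize squared error, $A$ falls by at least $c_0^2o/4$. There are at most $4/c_0^2$ such steps, each changing at most $c_0^2\delta o/4$ entries of $b$. The invariants are therefore preserved.

*Case 3.* Round $u$ to multiples of $\kappa/8$ and refine the partition by its values. Let $\tilde s_i^2$ be the averages of the old $v_i^2$ over the new cells. Then $\sum_B(s_i^2-\tilde s_i^2)_+\ge\kappa A/4$. As $|B|\le o/\kappa$, it follows that $\sum_B(s_i^2-\tilde s_i^2)_+^2\ge co$.

The function $\phi(t)=t/(1+t)$ is increasing and concave, and it is strongly concave on $[0,1/\kappa]$. Expand $\phi(\tilde s_i^2)$ around $s_i^2$. The linear terms cancel within each old cell, and the new variances are at most $\tilde s_i^2$. Thus the potential $\sum_i\phi(s_i^2)\in[0,o]$ falls by at least $co$, while $A$ does not increase.

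Only boundedly many steps of case 3 can occur consecutively, so this branch has bounded length. Exploring all guesses and moves to that depth calls Lemma 3 a bounded number of times. ∎

### A.3 Proof of Theorem 3

Call an algorithm *smooth* if all its losses are $C^\infty$ and strongly convex. The following result is proved in Section A.4.

**Proposition 1.** *Let $a=p/N$ lie in a fixed compact subset of $(0,1/4]$. Let $\xi\in\mathbb R^N$ have independent entries with mean 0, variance 1 and magnitude at most $b$. Put $w=\xi+\delta g$ and let $V$ be the column space of $[w,G]$, where $g\in\mathbb R^N$ and $G\in\mathbb R^{N\times(p-1)}$ are independent and standard Gaussian. There are $c,\delta_0>0$, depending only on $b$ and the compact set, such that the following holds for large $N$ and $0<\delta\le\delta_0$. If a smooth algorithm, whose only input is an independent seed, makes at most $cN/\log(1/\delta)$ fits on $V$, then with probability at least $1-e^{-cN}$ the squared distance from $w$ to the span of its fits is at least $N/2$.*

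**Reduction to smooth algorithms.** Under any fixed distribution of the problem, the first $j$ fits of an algorithm are limits in probability of the first $j$ fits of smooth algorithms. We show this by induction.

The least-norm minimizer of $l$ is the limit of the minimizers of $l+\chi\|\cdot\|^2$ as $\chi\downarrow0$. A countable family of smooth convex functions is dense among convex functions for locally uniform convergence. So the next fit can be approximated in probability by selecting, measurably from the past, one of finitely many smooth strongly convex losses.

This selection is constant on each of finitely many disjoint compact sets whose total probability is arbitrarily close to one. Choosing the loss of the nearest compact set gives the same selection when the past is approximated closely enough. This completes the induction. The event in Theorem 3 is open, so it suffices to treat smooth algorithms.

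**The design.** Choose a profile whose value in (5) exceeds some $\varepsilon'>\varepsilon$. Deleting types with $s=0$ does not decrease its value. Rescale $\Gamma$ on each type by a factor close to one, and then on all types by a common factor, so that every $k_j=s_j^{-2}$ is an integer. By continuity the value still exceeds $\varepsilon'$.

For type $j$, create $\lfloor n\mathbb P(J=j)/k_j\rfloor$ blocks of $k_j$ rows. There are $N=n\mathbb Es^2+O(1)$ blocks. Define an isometry $R:\mathbb R^N\to\mathbb R^n$ by writing $s_jx_\ell$ in every row of a block $\ell$ of type $j$, and zero in the leftover rows.

Draw one shift per block, independently, from the law of its type, and let $\xi$ contain the standardized shifts. Then $R\xi=\Gamma-\mu$, where $\Gamma$ and $\mu$ now denote the vectors of shifts and their means. With $w,G$ as in Proposition 1, set
$$X=R[w,G],\qquad X\beta^*=MRw,\qquad\gamma^*=-M\Gamma,$$
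$$o=\lceil(\alpha+\chi)n\rceil,\qquad p=\lfloor a_0N\rfloor,\qquad\delta=\zeta/M.$$
The small constants $\chi,a_0,\zeta$ are chosen in this order.

**Verification of (2).** For a fixed unit vector $h\in\mathbb R^p$, the entries of $R[\xi,G]h$ are independent across blocks. Up to sign, they have the conditional laws of $W_\theta$ with $\cos\theta=|h_1|$. Use the value of $\lambda$ attaining $\tau_{(1+\vartheta)\alpha}(W_\theta)$, which is uniformly bounded. Hoeffding's inequality gives
$$\tau_m(R[\xi,G]h)\ge(\varepsilon'-C\chi)N$$
except with probability $e^{-c\chi^2N}$. For small $a_0$, this holds simultaneously on a $\chi$-net of the sphere, of size at most $(3/\chi)^p$.

For small $a_0$ and $\zeta$, standard concentration also gives $\|[w,G]\|\le(1+\chi)\sqrt N$, $\|w-\xi\|\le\chi\sqrt N$ and $\|\gamma^*\|_0\le o$, with probability tending to one. Since $\sqrt{\tau_m}$ is 1-Lipschitz, (2) follows for small $\chi$. The distribution in the theorem is obtained by conditioning on these events, which at most doubles any probability.

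**The response.** We have $y=-M\mu+\zeta Rg+\epsilon$. Let $\mathbb P_0$ be the law with the term $\zeta Rg$ omitted. Under $\mathbb P_0$, the response is an independent seed, so Proposition 1 applies to the losses $l\circ R$. It gives $\mathbb P_0(\mathcal A)\le e^{-cN}$ for
$$\mathcal A=\{\|X(\hat\beta-\beta^*)\|^2<M^2N/2\}.$$
The likelihood ratio of $\mathbb P$ to $\mathbb P_0$ has second moment $\mathbb Ee^{\zeta^2\|g\|^2}=(1-2\zeta^2)^{-N/2}$. For small $\zeta$, the Cauchy–Schwarz inequality gives $\mathbb P(\mathcal A)\le e^{-cN/4}$. Finally, $\log(1/\delta)\le C\log M$. ∎

### A.4 Proof of Proposition 1

Let $\mathbb Q$ be the reference law under which $V$ is uniform among $p$-dimensional subspaces and $w\mid V\sim N(0,P_V)$. Under both $\mathbb P$ and $\mathbb Q$, the subspace $V$ given $w$ is uniform among those containing $w$. Thus $d\mathbb P/d\mathbb Q=\pi(w)/q(w)$, where $\pi$ and $q$ are the two densities of $w$.

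After $t$ fits we maintain known subspaces $F\subset V$ and $U\perp V$, each of dimension $t$, with all the fits lying in $F$. Put
$$S=F\oplus U,\qquad E=S^\perp,\qquad V'=V\cap E.$$
For the next loss $l$, the reduced loss $\tilde l(x)=\min_{f\in F}l(x+f)$ is smooth and strongly convex on $E$. Observing the fit is equivalent to observing $x=\arg\min_{V'}\tilde l$. We add $x$ to $F$ and $u=\nabla\tilde l(x)$ to $U$.

If $\nabla\tilde l(0)=0$, the answer is known in advance, and we substitute any query without this property. Otherwise $x$ and $u$ are almost surely nonzero, because $V'$ has a conditional density by the induction below. The *transcript* consists of the seed and the answers so far.

**Lemma 4.** *Under $\mathbb Q$, given the transcript of $t$ fits, $V'$ has a density with respect to the uniform law on $(p-t)$-dimensional subspaces of $E$. This density is a homogeneous polynomial $\Phi$ of degree $2t$ in the Plücker vector of $V'$, that is, in the wedge product of an orthonormal basis.*

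*Proof.* We use induction on $t$. The map $V'\mapsto x$ takes values in the hypersurface $\{\langle x,\nabla\tilde l(x)\rangle=0\}$. Its fibre over $x$ is $\{V':x\in V',\ u\perp V'\}$.

Write $\Lambda=\nabla^2\tilde l(x)$ and $P=P_{V'}$. Perturb $V'$ in a tangent direction $A:V'\to E\ominus V'$. Differentiating $x\in V'$ and $u\perp V'$ gives
$$L\dot x=Ax-A^Tu,\qquad L=I-P+P\Lambda.$$
The map $A\mapsto Ax-A^Tu$ is onto $(x+u)^\perp$, and its Jacobian depends only on $\|x\|$ and $\|u\|$. Since $L^T(x+u)=u+\Lambda x$, the matrix $L$ maps $(u+\Lambda x)^\perp$ onto $(x+u)^\perp$ with Jacobian
$$|\det L|\,\frac{\|x+u\|}{\|u+\Lambda x\|}.$$
Along a fibre, only $\det L=\det(P\Lambda P|_{V'})$ varies.

By the coarea formula, conditioning on $x$ restricts the old density to the fibre and multiplies it by this determinant. The determinant is a quadratic form in the Plücker vector of $V'$. On the fibre, that vector is linear in the Plücker vector of $V'\ominus x$. ∎

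The next lemma limits how closely the fits can align with sparse vectors.

**Lemma 5.** *For every $\kappa\in(0,a)$ there is $c_1>0$ such that, if $t\le c_1N$, then with $\mathbb Q$-probability at least $1-e^{-c_1N}$,*
$$\|P_Fe\|^2\le a\|P_Se\|^2+2\kappa\|e\|^2\quad\text{whenever }\|e\|_0\le c_1N.\tag{A.5}$$

*Proof.* Fix a unit vector $e$. Except with probability $e^{-cN}$, we have $\|P_Ve\|^2\le a+\kappa/2$. Also
$$\|P_Ve\|^2=\|P_Fe\|^2+(1-\|P_Se\|^2)Y,$$
where $Y=\|P_{V'}e_0\|^2$ and $e_0$ is the direction of $P_Ee$, chosen arbitrarily in $E$ if $P_Ee=0$.

For uniform $V'$, the variable $Y$ is $\mathrm{Beta}(\frac{p-t}2,\frac{N-p-t}2)$. The Plücker vector has the form $(\sqrt Ye_0+\sqrt{1-Y}e_1)\wedge\Omega$, where $(e_1,\Omega)$ is independent of $Y$ and its law is invariant under $e_1\mapsto-e_1$. By Lemma 4, the conditional density of $Y$ is therefore the Beta density times a nonnegative polynomial $R$ of degree at most $t$.

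Let $I=[a-\kappa/4,a-\kappa/8]$. The Chebyshev and Nikolskii inequalities for polynomials give
$$\sup_{[0,1]}R\le(C/\kappa)^{t+1}\int_IR.$$
For small $t/N$, the Beta mode is within $\kappa/8$ of $a$, and its log-density has second derivative at most $-cN$. Its density on $I$ thus exceeds its maximum on $[0,a-\kappa/2]$ by a factor $e^{c\kappa^2N}$. Hence
$$\mathbb Q(Y<a-\kappa/2)\le(C/\kappa)^{t+1}e^{-c\kappa^2N}.$$
It follows that $\|P_Fe\|^2\le a\|P_Se\|^2+\kappa$ except with probability $e^{-cN}$. For small $c_1$, a union bound over a $\kappa/2$-net of the $c_1N$-sparse unit vectors completes the proof. ∎

**Lemma 6.** *There are constants $\eta\in(0,1/4]$ and $c,c_2,\delta_0>0$ such that, for $\delta\le\delta_0$, every smooth algorithm making $t\le cN/\log(1/\delta)$ fits satisfies*
$$\mathbb P\big(\eta N/4<\|P_Fw\|^2<\eta N\big)\le e^{-c_2N}.$$

*Proof.* Assume $t\ge1$. Put $K=4b^2$ and use Lemma 5 with $\kappa=a/(4K)$. Take a small constant $\rho$, then $\eta\le\min\{\rho,c_1\rho^2,c_1/2\}$, and let $\delta^2\le\rho$. We may restrict to $|\,\|w\|^2/N-1|\le\rho$, whose complement has exponentially small $\mathbb P$-probability.

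*Change of measure.* Under $\mathbb Q$, given the transcript, write $w=x+w'$ with $x\in F$ and $w'\in E$. Then $x$ is standard Gaussian, $\|w'\|\sim\chi_{p-t}$, and the direction $\omega$ of $w'$ is independent of both. Relative to the uniform law, $\omega$ has a density $R(\omega)$ proportional to
$$\mathbb E\,\Phi(\omega\wedge g_1\wedge\dots\wedge g_{p-t-1}),$$
where the $g_i$ are standard Gaussian in $E$. This is a form of degree $2t$.

Such forms constitute a rotation-invariant space of dimension $D\le\binom{N+2t}{2t}$. Hence $\|R\|_\infty^2\le D\|R\|_2^2\le D\|R\|_\infty$, so $R\le D$.

Let $\Omega_k$ be the area of the unit sphere in $\mathbb R^k$. In polar coordinates, the conditional density of $w$ on $F\oplus E$, divided by $q(w)$, is at most
$$D\,\frac{\Omega_{p-t}\Omega_N}{\Omega_{N-2t}\Omega_p}\,\frac{\|w\|^{N-p}}{\|w'\|^{N-p-t}}\le DC^te^{(1-a+C\rho)\|x\|^2/2}$$
when $\|x\|^2\le\eta N$. Here the ratio of areas is at most $C^tN^{-t/2}$. Integrating over $w'$ bounds the probability in question by
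$$DC^t\,\mathbb E_{\mathbb Q}\int_{\{x\in F:\ \eta N/4<\|x\|^2<\eta N\}}\pi_S(x)\,e^{(1-a+C\rho)\|x\|^2/2}\,dx,\tag{A.6}$$
where $\pi_S$ is the marginal density of $\pi$ on the fixed subspace $S$.

*Bounding the marginal density.* Exponential tilting leaves the Gaussian component of $w$ Gaussian with covariance $\delta^2I$. So for every $h\in S$,
$$\pi_S(x)\le\delta^{-2t}e^{-\langle h,x\rangle}\,\mathbb E_\pi e^{\langle h,w\rangle}.\tag{A.7}$$
Use a Taylor expansion for $|h_i|\le2\rho$ and Hoeffding's lemma otherwise. This gives
$$\log\mathbb E_\pi e^{\langle h,w\rangle}\le\frac{1+C\rho}2\|h\|^2+\frac K2\sum_i(|h_i|-\rho)_+^2.$$

Choose $h\in S$ to minimize $\|x-h\|^2+K\sum_i(|h_i|-\rho)_+^2$, and call the minimum $\nu$. Put $e_i=K\operatorname{sign}(h_i)(|h_i|-\rho)_+$. Stationarity gives $x-h=P_Se$, and clearly $\langle e,h\rangle\ge\|e\|^2/K$. Therefore $\|h\|\le\|x\|$ and $\|e\|_0\le\|x\|^2/\rho^2\le c_1N$. Moreover,
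$$\nu=\|P_Se\|^2+\|e\|^2/K\le\langle e,x\rangle\le\|P_Fe\|\,\|x\|.$$
When (A.5) holds,
$$\|P_Fe\|^2\le a\Big(\nu-\frac{\|e\|^2}{2K}\Big)\le a\Big(1-\frac1{2K+2}\Big)\nu.$$
Combining the two displays gives $\nu\le a(1-\frac1{2K+2})\|x\|^2$.

By (A.7), the integrand in (A.6) is then at most
$$\delta^{-2t}\exp\Big\{\frac{\nu-a\|x\|^2}2+C\rho\|x\|^2\Big\}\le\delta^{-2t}\exp\Big\{-\frac{a\eta N}{32K+32}\Big\}$$
for small $\rho$. When (A.5) fails, take $h=0$. The integrand is at most $\delta^{-2t}e^{\eta N}$, on an event of $\mathbb Q$-probability at most $e^{-c_1N}$.

The domain of integration has volume at most $(CN/t)^{t/2}$. Thus (A.6) is at most $\{CN/(t\delta)\}^{3t}e^{-c'N}$, with $c'>0$ independent of $t$ and $\delta$. Choosing $c$ small proves the lemma. ∎

It remains to show that one fit cannot jump over the interval in Lemma 6. Let $\mathcal J_t$ be the event that $\|w\|^2\le2N$, that $\|P_Fw\|^2\le\eta N/4$ after $t$ fits, and that the next fit raises this quantity to at least $\eta N$. Let $\tilde l$ be the next reduced loss and $x$ its minimizer on $V'$. A bar denotes normalization to unit length.

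Draw $z$ uniformly from the unit sphere of $E$, and put $f=\overline{P_{V'}z}$. Given any outcome in $\mathcal J_t$, the following hold together with probability at least $1/5$:
$$\langle f,\nabla\tilde l(0)\rangle<0,\qquad\langle z,\bar x\rangle\ge1/N,\qquad\langle f,w\rangle^2\le\eta N/4.\tag{A.8}$$
Indeed, $\langle x,\nabla\tilde l(0)\rangle<0$, so the first condition and $\langle z,\bar x\rangle>0$ hold together with probability at least $1/4$. The remaining requirements exclude a probability tending to zero.

Put $\chi=\eta^2/200$ and $r_j=(1-\chi)^j$. Let $j_*=O(\log N)$ be the first index with $r_j<1/N$. For $j\le j_*$, let $x_j$ minimize $\tilde l$ over the convex cone
$$\{v\in V':\langle z,v\rangle\ge r_j\|v\|\}.$$
Assume (A.8), and consider the indices with $r_j<\|P_{V'}z\|$. Their cones contain the descent direction $f$, so $x_j\ne0$. At the first such index, $\langle f,\bar x_j\rangle\ge1-\chi$. At the last, $x_{j_*}=x$.

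Consecutive directions are also close. If $x_{j+1}\ne x_j$, every other point of the segment from $x_j$ to $x_{j+1}$ has smaller loss than $x_j$, and so lies outside the $j$th cone. The constraint is therefore active at $x_j$, and differentiating it along the segment gives $\langle r_j\bar x_j-z,x_{j+1}\rangle\ge0$. Hence
$$\langle\bar x_j,\bar x_{j+1}\rangle\ge r_{j+1}/r_j=1-\chi.$$

Along the chain of unit vectors $v$ from $f$ to $\bar x$, the quantity $\|P_Fw\|^2+\langle v,w\rangle^2$ starts at no more than $\eta N/2$ and ends at no less than $\eta N$. Each step changes it by at most $4N\sqrt{2\chi}<\eta N/2$. So for some $j$ it lies in $(\eta N/4,\eta N)$ at $v=\bar x_j$.

For fixed $j$, the vector $x_j$ is a pointwise limit of reduced answers to smooth queries. To obtain them, add to $l$ a growing multiple of a mollified distance from the $E$-component to the cone $\{\langle z,v\rangle\ge r_j\|v\|\}$. These queries depend only on the transcript and on $z$, which can be generated from the seed. Lemma 6 and Fatou's lemma therefore give
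$$\mathbb P(\mathcal J_t)\le5(j_*+1)e^{-c_2N}.$$

Sum this bound and that of Lemma 6 over $t$. Except with probability $e^{-cN}$, we have $\|P_Fw\|^2\le\eta N/4$ throughout and $\|w\|^2\ge3N/4$. All fits lie in $F$, which proves Proposition 1. ∎
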